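\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Prob}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\Y}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corol}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{Minimax detection of rough anomalies in alternating-current\\ impedance tomography with known permittivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear inverse problem with white noise, anomalies of a given $L^2$ size cannot be detected uniformly if all that is known about them is a bound on their values. We show that this obstruction disappears in electrical impedance tomography with alternating current. We assume dimension $d\ge3$, full boundary data, a known constant permittivity, and a bounded measurable conductivity that equals one near the boundary. For a single frequency and a reference conductivity in $H^s$, $s\ge d+5$, all anomalies with $L^2$ norm between $C(\log 1/\sigma)^{-s}$ and a fixed constant are detectable at noise level $\sigma$. The upper restriction is not needed if the frequency exceeds a threshold independent of $\sigma$. For an interval of frequencies it is never needed, and the reference may be merely measurable. The exponent $s$ is optimal in the worst case over references. The proofs rest on stability estimates that assume regularity of at most one of the two conductivities. For a frequency above the threshold, or an interval, they also give adaptive $L^2$ confidence sets that are honest over the whole non-compact model.
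\end{abstract}

\textit{Keywords:} Minimax signal detection, nonlinear inverse problems, Calder\'on problem, homogenization, adaptive confidence sets.

\textit{AMS classification numbers:} 62G10, 62G15, 35R30, 35B27.

\section{Introduction}

Many imaging tasks ask only whether an object differs from a known reference. Pohlmann, Werner and Munk \cite{PWM} study this question in the linear model $Y_\sigma=Af+\sigma\xi$, where $f$ is the deviation from the reference and $\xi$ is white noise. They derive detection thresholds for anomalies built from a finite dictionary of localized functions, which has to be chosen in advance. For well-conditioned dictionaries these thresholds grow with the number of elements.

Some prior restriction of this kind is unavoidable in a linear model. If the alternative contains all $f$ with $|f|\le M$ and a small fixed $L^2$ norm, then no test is better than guessing, at any noise level. This is true even for $A=\mathrm{id}$, that is, when the image itself is observed (see Section \ref{sec:testing}). In practice, however, the reference is the known object, and the structure of the anomaly is unknown.

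We show that the restriction can be dropped in a severely ill-posed nonlinear problem. In electrical impedance tomography (EIT), a voltage of angular frequency $\omega>0$ is applied to the boundary of a body $\Omega$ with conductivity $\gamma$ and known permittivity $1$. The potential solves
\begin{equation}\label{eq:pde}
\dv\big((\gamma+i\omega)\nabla u\big)=0\quad\text{in }\Omega .
\end{equation}
We observe the voltage-to-current map $F(\gamma)$ in white noise,
\begin{equation}\label{eq:model}
Y_\sigma=F(\gamma)+\sigma\xi .
\end{equation}
Given a reference $\gamma_0$, we test
\begin{equation}\label{eq:test}
H_0:\gamma=\gamma_0\quad\text{against}\quad H_{1}:\ \gamma\in\G,\ \ \mu\le\|\gamma-\gamma_0\|_{2}\le\bar\mu .
\end{equation}
Here $\G$ consists of all measurable conductivities with values in $[0,M]$ that equal $1$ outside a fixed compact set. The cap $\bar\mu\in(0,\infty]$ does not depend on $\sigma$. A finite cap is satisfied by every anomaly that is localized on a set of volume at most $(\bar\mu/M)^2$, whatever its shape, sign and contrast.

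\subsection{Aim of the paper}

We want to know how small $\mu$ may be in \eqref{eq:test}. Our main finding is that regularity of the \emph{reference} can replace all structural assumptions on the \emph{anomaly}.

For one frequency and $\gamma_0\in H^s$ with $s\ge d+5$, we prove that
\begin{equation}\label{eq:intro}
\|\gamma-\gamma_0\|_2\le C\,\big|\log\|F(\gamma)-F(\gamma_0)\|\,\big|^{-s}
\end{equation}
for all $\gamma\in\G$ whose data are close to those of $\gamma_0$ and which lie in a fixed $L^2$ neighbourhood of $\gamma_0$. Above a threshold frequency this neighbourhood is all of $\G$. For an interval of frequencies we prove a global estimate at every $\gamma_0\in\G$. The inverse of $F$ is then continuous on $F(\G)$ for the strong $L^2$ topology, although $\G$ is not compact.

The mechanism is as follows. A rapidly oscillating anomaly is nearly invisible to the linearized problem. At second order it acts like a slowly varying anisotropic perturbation of $\gamma_0+i\omega$, whose imaginary part is non-negative and has the size of the squared anomaly. A real conductivity cannot imitate this term at first order. The main work is to show that it cannot be cancelled in the data when the reference is not constant.

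\subsection{Connection to existing literature}

Minimax detection is treated in \cite{IS}, and for linear inverse problems in \cite{ISS,PWM}. The positive results there require smoothness, sparsity or a dictionary. For static EIT ($\omega=0$), Abraham and Nickl \cite{AN} introduced the operator-valued noise model that we use. They proved that the minimax rate of estimation over Sobolev balls is logarithmic.

Logarithmic stability for EIT goes back to Alessandrini \cite{Al}, building on Sylvester and Uhlmann \cite{SU}. It cannot be improved in general, as shown by Mandache \cite{Ma}; see also \cite{KRS}, and \cite{Is} for Schr\"odinger operators on energy intervals. These stability estimates assume regularity of \emph{both} coefficients. The recent improvements for potentials in \cite{LTS} assume regularity of their difference. For static EIT an estimate like \eqref{eq:intro} is false, because a fine mixture has almost the same data as its homogenized limit \cite{AC,FKR}. Faraco and Prats \cite{FP} characterize the planar families with $L^2$ stability by a common integral modulus of continuity. Rough inclusions in complex media have been detected and measured under definiteness or jump conditions \cite{HS,BFV}. We are not aware of an earlier $L^2$ estimate at a general reference that assumes only boundedness and support of the perturbation.

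We use several known ideas. Effective complex parameters depend analytically on the contrast and carry information on the microstructure \cite{GP,Ch}, and this limits broadband cloaking \cite{CM}. Our result for an interval of frequencies combines this principle with Calder\'on's linearization \cite{Ca}. The result for one frequency uses the solutions of \cite{SU} in H\"ahner's periodic form \cite{Ha}. It also uses a limit measure akin to H-measures \cite{Ta} and polarization tensors \cite{CV}. The new steps are Lemma \ref{lem:rough}, which constructs such solutions for a bounded perturbation that is small in $L^2$, and the rigidity statement in Lemma \ref{lem:rigid}.

The limits on honest adaptive confidence balls in direct models are described in \cite{Li,CL,RV}.

\subsection{Outline}

Section \ref{sec:prelim} specifies the model. Section \ref{sec:results} states the results, and Section \ref{sec:disc} discusses their limitations. All proofs are in Section \ref{sec:proofs}.

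\section{Preliminaries}\label{sec:prelim}

\subsection{Detailed model assumptions}

Throughout, $\Omega\subset\R^d$, $d\ge3$, is a bounded domain with smooth boundary, $K\subset\Omega$ is compact with non-empty interior, and $M>1$. We set
\[
\G=\{\gamma\in L^\infty(\R^d):\ 0\le\gamma\le M,\ \gamma=1\text{ outside }K\},\qquad
\G^s(R)=\{\gamma\in\G:\ \|\gamma-1\|_{H^s}\le R\}.
\]
For an elliptic complex coefficient $a$, let $L_a=\dv(a\nabla\,\cdot\,)$ and let $\Lambda[a]$ be the Dirichlet-to-Neumann map. Thus $\jp{\Lambda[a]u,v}=\int_\Omega a\nabla u\cdot\nabla v$ if $L_au=0$. We will often use the identity
\begin{equation}\label{eq:ales}
\jp{(\Lambda[a]-\Lambda[a_0])u,v}=\int_\Omega(a-a_0)\nabla u\cdot\nabla v\qquad\text{if }L_au=0,\ L_{a_0}v=0 .
\end{equation}
The operator $F_\omega(\gamma)=\Lambda[\gamma+i\omega]-\Lambda[1+i\omega]$ has a smooth kernel (Section \ref{sec:stat}). We consider two designs.
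\begin{itemize}
\item[(S)] \emph{A single frequency} $\omega>0$. Here $F=F_\omega$ and $\Y=L^2(\partial\Omega\times\partial\Omega)$.
\item[(I)] \emph{An interval} $I=[\omega_1,\omega_2]$ with $0<\omega_1<\omega_2$. Here $F=(F_\omega)_{\omega\in I}$ and $\Y=L^2(I\times\partial\Omega\times\partial\Omega)$.
\end{itemize}
In \eqref{eq:model}, the real and imaginary parts of $\xi$ are independent standard Gaussian white noises. The design is fixed as $\sigma\to0$.

\subsection{Notation}

Dot products and pairings $\jp{\cdot,\cdot}$ are bilinear. We write $\|\cdot\|_p$ for $L^p$ norms and $\ell_\sigma=\log(1/\sigma)$. Outside \eqref{eq:model}, $\xi$ denotes a Fourier variable, with $\hat f(\xi)=\int fe^{-i\xi\cdot x}dx$ and $\jp\xi=(1+|\xi|^2)^{1/2}$. Let $P_r$ be the Fourier projection onto $\{|\xi|\le r\}$, and let
\[
T_r(\gamma)=\|(\mathrm{id}-P_r)(\gamma-1)\|_2 .
\]
Then $T_r(\gamma)\to0$ as $r\to\infty$ for every $\gamma\in\G$, and $T_r(\gamma)\le Rr^{-s}$ on $\G^s(R)$. Constants $c,C,\theta>0$ may change from line to line. They depend only on $\Omega,K,M,s,R$ and the design.

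\subsection{Testing and distinguishability}\label{sec:testing}

The minimax risk of \eqref{eq:test} is
\[
\mathcal R_\sigma(\gamma_0,\mu,\bar\mu)=\inf_\phi\Big[\Prob_{\gamma_0}(\phi=1)+\sup_{\gamma\in H_1}\Prob_\gamma(\phi=0)\Big],
\]
where $\phi$ ranges over all tests and $\sup\emptyset=0$. The hypotheses are distinguishable if the risk tends to $0$, and indistinguishable if it tends to $1$.

\paragraph{Remark:} Suppose that $F$ is replaced by a bounded linear operator on $L^2(\Omega)$. Then the risk at $\gamma_0=1$ equals $1$ for all $\sigma$ and all small $\mu\le\bar\mu$. This is classical \cite{IS}. For the identity, split $K$ into $N$ parts of equal volume and give $\gamma-1$ independent random signs on them. The likelihood ratio has second moment $\cosh(\mu^2/(N\sigma^2))^N$, which tends to $1$ as $N\to\infty$. Data for any other bounded operator can be simulated from direct data.

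\section{Results}\label{sec:results}

\subsection{Stability with assumptions on one conductivity only}

\begin{theorem}[One frequency]\label{thm:single}
Consider design (S). Let $s\ge d+5$ and $R>0$. There are $\bar\mu>0$ and $C$ with the following property. If $\gamma_0\in\G^s(R)$ and $\gamma\in\G$ satisfy $\|\gamma-\gamma_0\|_2\le\bar\mu$ and $\|F(\gamma)-F(\gamma_0)\|_\Y\le\eps$ for some $\eps\in(0,1)$, then
\[
\|\gamma-\gamma_0\|_2\le C\,(\log1/\eps)^{-s}.
\]
Moreover, there is $\omega_0=\omega_0(s,R)$, also depending on $\Omega,K,M$, such that one can take $\bar\mu=\infty$ whenever $\omega\ge\omega_0$.
\end{theorem}

In particular, for $\omega\ge\omega_0$ the exact data identify $\gamma_0$ among all measurable conductivities in $\G$.

\begin{theorem}[An interval of frequencies]\label{thm:band}
Consider design (I). There are $c,C,\theta>0$ with the following property. If $\gamma,\gamma_0\in\G$ satisfy $\|F(\gamma)-F(\gamma_0)\|_\Y\le\eps$ for some $\eps\in(0,1)$, then for $0\le r\le c\log(1/\eps)$
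\begin{equation}\label{eq:tail}
\|P_r(\gamma-\gamma_0)\|_2+|T_r(\gamma)-T_r(\gamma_0)|\le C\eps^\theta .
\end{equation}
Consequently $\|\gamma-\gamma_0\|_2\le2T_r(\gamma_0)+C\eps^\theta$. In particular, $F$ is injective on $\G$ and $F^{-1}:F(\G)\to L^2(\Omega)$ is continuous.
\end{theorem}

So the data determine the norm of the unresolved part of $\gamma$ with H\"older stability, even though that part itself cannot be recovered stably.

\subsection{The detection problem}

\subsubsection{An upper bound}

In Section \ref{sec:stat} we construct a projection estimator $\hat F$ such that the set
\[
\mathcal C_\sigma=\{\gamma\in\G:\ \|F(\gamma)-\hat F\|_\Y\le\sigma^{1/2}\}
\]
satisfies
\begin{equation}\label{eq:cover}
\inf_{\gamma\in\G}\Prob_\gamma(\gamma\in\mathcal C_\sigma)\ge1-C\sigma^{1/2}.
\end{equation}
Our test rejects if $\gamma_0\notin\mathcal C_\sigma$. It does not use $s$ or $R$.

\begin{theorem}\label{thm:upper}
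As $\sigma\to0$, the following hold for suitable $c,C,\theta>0$.
\begin{itemize}
\item[(a)] In design (S), with $s\ge d+5$ and $\bar\mu$ as in Theorem \ref{thm:single},
\[
\sup_{\gamma_0\in\G^s(R)}\mathcal R_\sigma(\gamma_0,C\ell_\sigma^{-s},\bar\mu)\to0 .
\]
\item[(b)] In design (I),
\[
\sup_{\gamma_0\in\G}\mathcal R_\sigma\big(\gamma_0,\,2T_{c\ell_\sigma}(\gamma_0)+C\sigma^\theta,\,\infty\big)\to0 .
\]
In particular, the conclusion of (a) holds for every $s>0$ with $\bar\mu=\infty$.
\end{itemize}
\end{theorem}

\subsubsection{A lower bound}

\begin{theorem}\label{thm:lower}
Consider either design, and let $s'>s>0$, $R>0$ and $\bar\mu>0$. For small $\sigma$ there are $\gamma_\pm\in\G^s(R)$ with $\ell_\sigma^{-s'}\le\|\gamma_+-\gamma_-\|_2\le\bar\mu$ and $\|F(\gamma_+)-F(\gamma_-)\|_\Y=o(\sigma)$. Hence
\[
\sup_{\gamma_0\in\G^s(R)}\mathcal R_\sigma(\gamma_0,\ell_\sigma^{-s'},\bar\mu)\to1 .
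\]
\end{theorem}

Under the assumptions of Theorem \ref{thm:upper}, the worst-case separation rate over references in $\G^s(R)$ is therefore $\ell_\sigma^{-s+o(1)}$. Both conductivities in Theorem \ref{thm:lower} lie in $\G^s(R)$. Thus knowing that the anomaly is as smooth as the reference would not improve the exponent.

\subsubsection{An example}

Individual references can be much easier. The simplest case displays the mechanism in a single identity.

\begin{prop}\label{prop:hom}
Consider design (S) with any $\omega>0$, and let $\gamma_0=1$. Then $\mathcal R_\sigma(1,\mu_\sigma,\infty)$ tends to $0$ if $\mu_\sigma/\sqrt\sigma\to\infty$, and to $1$ if $\mu_\sigma/\sqrt\sigma\to0$.
\end{prop}

By the remark in Section \ref{sec:testing}, this alternative cannot be detected from a direct observation of $\gamma$ in white noise.

\subsection{Honest and adaptive confidence sets}

By \eqref{eq:cover}, $\mathcal C_\sigma$ is honest over all of $\G$. Its $L^2$ diameter adapts to the true conductivity, with no self-similarity condition.

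\begin{corol}\label{cor:conf}
For small $\sigma$, the following hold on the event $\{\gamma\in\mathcal C_\sigma\}$.
\begin{itemize}
\item[(a)] Consider design (S) with $\omega\ge\omega_0(d+5,R_0)$. If $\gamma\in\G^{d+5}(R_0)\cap\G^s(R)$ with $s\ge d+5$, then $\diam\mathcal C_\sigma\le C\ell_\sigma^{-s}$.
\item[(b)] Consider design (I) and put $r=c\ell_\sigma$. For every $\gamma\in\G$ we have $\diam\mathcal C_\sigma\le4T_r(\gamma)+C\sigma^\theta$. Moreover, for any $\tilde\gamma\in\mathcal C_\sigma$ the estimator $\gamma^*=1+P_r(\tilde\gamma-1)$ satisfies
\[
\big|\,\|\gamma^*-\gamma\|_{L^2(\R^d)}-T_r(\tilde\gamma)\big|\le C\sigma^\theta .
\]
\end{itemize}
\end{corol}

In (b), the actual error of the reconstruction can be read off from the data up to a power of $\sigma$. By Theorem \ref{thm:lower}, no estimator attains an exponent better than $s$ on $\G^s(R)$, even if $s$ is known.

\section{Discussion}\label{sec:disc}

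The nonlinearity of \eqref{eq:pde} supplies information that a linear model has to receive as a prior assumption. Some knowledge of the permittivity is essential for this. Without it, the coefficients $(1+i\omega)b(x)$ reproduce the static problem and its instability under homogenization.

Several questions remain open. We do not know whether the cap $\bar\mu$ can be removed for a single low frequency and a general reference. The constants in Theorem \ref{thm:single} come from a compactness argument, and the condition $s\ge d+5$ is not optimized. The lower bound concerns the exponent and the worst reference in a ball. It gives neither the exact constant nor the rate at each reference. Finally, the test only needs the forward solution at $\gamma_0$, but we give no efficient algorithm for computing $\mathcal C_\sigma$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:single}}

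We divide \eqref{eq:pde} by $i\omega$. In this subsection $s\ge d+5$ and
\[
a_0=1+iq_0,\qquad a=a_0+if,\qquad \mu=\|f\|_2,\qquad \eps=\|\Lambda[a]-\Lambda[a_0]\|_{H^{1/2}\to H^{-1/2}} .
\]
Here $q_0$ and $f$ are real, $q_0$ equals a constant $q_\infty$ outside $K$, $f$ vanishes outside $K$, and
\begin{equation}\label{eq:class}
|q_\infty|+\|q_0-q_\infty\|_{H^s}+\|f\|_\infty\le R .
\end{equation}
Since $\re a=1$, the operator $L_a:H_0^1(\Omega)\to H^{-1}(\Omega)$ has a uniformly bounded inverse.

\begin{prop}\label{prop:main}
There are $\mu_0,C>0$, depending only on $\Omega,K,s,R$, such that $0<\mu\le\mu_0$ implies $\eps\ge\exp(-C\mu^{-1/s})$.
\end{prop}

To deduce Theorem \ref{thm:single}, take $q_0=-\gamma_0/\omega$ and $f=-(\gamma-\gamma_0)/\omega$. The norm of $\Y$ dominates the operator norm above, and constant factors can be absorbed in the exponent because $\mu$ is bounded. For all $\omega\ge1$, \eqref{eq:class} holds with one and the same bound, so $\mu_0$ is the same. Since $\mu\le M|K|^{1/2}/\omega$, the condition $\mu\le\mu_0$ is automatic for large $\omega$.

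We fix a ball $\Omega'\supset\overline\Omega$ and a cutoff $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $K$. Distributions supported in $K$ act on functions on $\Omega$ through $\chi$.

\subsubsection{Exponential solutions}

Let $L_{a,\zeta}=e^{-\zeta\cdot x}L_ae^{\zeta\cdot x}$. We call $\zeta\in\C^d$ \emph{null} if $\zeta\cdot\zeta=0$.

\begin{lemma}\label{lem:cgo}
There is $\tau_0\ge1$ such that the following hold for $|\zeta|\ge\tau_0$.
\begin{itemize}
\item[(i)] Let $\zeta$ be null or real, let $0\le t\le s-2$, and let $g\in H^t(\R^d)$ be supported in $\overline\Omega$. Then $L_{a_0,\zeta}r=g$ has a solution in $\Omega'$, linear in $g$, with $\|r\|_{H^{t+j}(\Omega')}\le C|\zeta|^{j-1}\|g\|_{H^t}$ for $j=0,1,2$.
\item[(ii)] For null $\zeta$ there is a solution $u_\zeta=a_0^{-1/2}e^{\zeta\cdot x}(1+\psi_\zeta)$ of $L_{a_0}u_\zeta=0$ in $\Omega'$, with $\nabla u_\zeta=a_0^{-1/2}e^{\zeta\cdot x}(\zeta+\rho_\zeta)$ and
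\[
\|\psi_\zeta\|_{H^{s-2}(\Omega)}\le C|\zeta|^{-1},\qquad\|\rho_\zeta\|_{H^{s-2}(\Omega)}\le C,\qquad\|\rho_\zeta\|_{H^{s}(\Omega)}\le C|\zeta|^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
We follow \cite{SU,Ha}. Take a cube of fixed size around $\overline{\Omega'}$ with one edge parallel to $\re\zeta$. Expand in the exponentials $e^{ik\cdot x}$ that are antiperiodic along this edge and periodic along the others. The symbol of $\Delta_\zeta=(\nabla+\zeta)\cdot(\nabla+\zeta)$ has imaginary part $2\re\zeta\cdot k$, of modulus at least $c|\zeta|$. For $|k|\ge8|\zeta|$ the symbol has modulus at least $|k|^2/2$. Hence $\Delta_\zeta^{-1}:H^t\to H^{t+j}$ has norm at most $C|\zeta|^{j-1}$.

The potential $V=a_0^{-1/2}\Delta a_0^{1/2}\in H^{s-2}$ is supported in $K$ and is a multiplier on $H^t$. For large $|\zeta|$, a Neumann series gives the same bounds for $(\Delta_\zeta-V)^{-1}$. Since $L_{a_0}=a_0^{1/2}(\Delta-V)a_0^{1/2}$, part (i) follows.

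For (ii) let $\psi_\zeta=(\Delta_\zeta-V)^{-1}V$, so that $\|\psi_\zeta\|_{H^{s-2+j}}\le C|\zeta|^{j-1}$. Then
\[
\rho_\zeta=\zeta\psi_\zeta+\nabla\psi_\zeta-\tfrac12(1+\psi_\zeta)\nabla\log a_0
\]
is bounded in $H^{s-2}$. The function $U=e^{-\zeta\cdot x}u_\zeta$ satisfies $\|U\|_{H^s(\Omega')}\le C|\zeta|$ and
\[
\Delta U=-2\zeta\cdot\nabla U-\nabla\log a_0\cdot(\nabla+\zeta)U .
\]
Interior regularity gives $\|U\|_{H^{s+1}(\Omega)}\le C|\zeta|^2$. The last bound follows from $\zeta+\rho_\zeta=a_0^{1/2}(\nabla+\zeta)U$.
\end{proof}

The coefficient $a$ has no regularity. It nevertheless admits exponential solutions in a range of $\zeta$ that grows as $\mu\to0$.

\begin{lemma}\label{lem:rough}
There is $c_0>0$ such that, for null $\zeta$ with $\tau_0\le|\zeta|\le c_0\mu^{-1/d}$, the equation $L_a(u_\zeta+e^{\zeta\cdot x}r)=0$ in $\Omega$ has a solution with $\|r\|_{H^1}+\|(\nabla+\zeta)r\|_2\le C|\zeta|^3\mu$.
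\end{lemma}

\begin{proof}
Let $g\in H^{-1}(\Omega)$ have norm one, and solve $L_ar_1=g$ in $H^1_0(\Omega)$. The function
\[
g_2=a\,\zeta\cdot\nabla r_1+\dv(a_0\zeta r_1)
\]
has $L^2$ norm at most $C|\zeta|$. Extend it by zero, solve $L_{a_0,\zeta}r_2=-g_2$ by Lemma \ref{lem:cgo}(i), and put $X=(\nabla+\zeta)r_2$. Then $\|r_2\|_{H^1}+\|X\|_2\le C|\zeta|$ and $\|X\|_{H^1}\le C|\zeta|^2$. Moreover,
\[
L_{a,\zeta}(r_1+r_2)=g+i\dv\big(f(\zeta r_1+X)\big)+if\,\zeta\cdot X .
\]
By Sobolev embedding, multiplication by $f$ maps $H^1\to L^2$ and $L^2\to H^{-1}$ with norm at most $C\|f\|_d\le C\mu^{2/d}$. The two error terms therefore have total $H^{-1}$ norm at most $C\mu^{2/d}|\zeta|^2$. This is at most $1/2$ if $c_0$ is small.

By iteration, $L_{a,\zeta}r=g$ has a solution with $\|r\|_{H^1}+\|(\nabla+\zeta)r\|_2\le C|\zeta|\,\|g\|_{H^{-1}}$. Apply this to $g=-i(\nabla+\zeta)\cdot(fe^{-\zeta\cdot x}\nabla u_\zeta)$, whose norm is at most $C|\zeta|^2\mu$.
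\end{proof}

\subsubsection{An estimate in a weak norm}

For $\xi\in\R^d$ with $|\xi|\ge2\tau_0$, choose $\xi^\perp$ orthogonal to $\xi$ and of the same length. The vectors $\zeta_\pm=\frac12(\pm\xi^\perp-i\xi)$ are null. By Lemma \ref{lem:cgo}(ii) and the product estimate $\|uv\|_{H^s}\le C(\|u\|_\infty\|v\|_{H^s}+\|v\|_\infty\|u\|_{H^s})$,
\[
\Phi_\xi:=a_0\nabla u_{\zeta_+}\cdot\nabla u_{\zeta_-}=-\tfrac12|\xi|^2e^{-i\xi\cdot x}(1+\beta_\xi),\qquad
\|\chi\beta_\xi\|_{H^{s-2}}\le\frac C{|\xi|},\quad\|\chi\beta_\xi\|_{H^s}\le C|\xi| .
\]
Let $h\in H^{-s}$ be supported in $K$. Write $\jp{h,e^{-i\xi\cdot x}\beta_\xi}=(2\pi)^{-d}\int\hat h(k)\widehat{\chi\beta_\xi}(\xi-k)\,dk$, and apply the Cauchy--Schwarz inequality separately on $\{|k|>2|\xi|\}$ and on its complement. On the first set $\jp k\le2\jp{\xi-k}$. This gives
\begin{equation}\label{eq:point}
|\hat h(\xi)|\le\frac{2|\jp{h,\Phi_\xi}|}{|\xi|^2}+C|\xi|\,\|h\|_{H^{-s}}
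+\frac C{|\xi|}\Big(\int_{|k|\le2|\xi|}\frac{|\hat h(k)|^2}{\jp{\xi-k}^{2s-4}}\,dk\Big)^{1/2}.
\end{equation}

Now take $h=f/a_0$, and let $2\tau_0\le\tau\le c_0\mu^{-1/d}$. Insert $u_{\zeta_+}+e^{\zeta_+\cdot x}r$ from Lemma \ref{lem:rough} and $u_{\zeta_-}$ into \eqref{eq:ales}. Since $|e^{(\zeta_++\zeta_-)\cdot x}|=1$, we obtain
\[
|\jp{h,\Phi_\xi}|\le C|\xi|^4\mu^2+Ce^{C\tau}\eps\qquad\text{for }2\tau_0\le|\xi|\le\tau .
\]
Multiply \eqref{eq:point} by $\jp\xi^{-s}$ and take the $L^2$ norm over $\kappa\le|\xi|\le\tau$. For the last term use $\jp\xi^{-s}\le C\jp k^{-s}$ and Fubini's theorem. On $|\xi|>\tau$ use $\|h\|_2\le\mu$. For every $\kappa\ge2\tau_0$ this yields
\begin{equation}\label{eq:weak}
\big\|\jp\xi^{-s}\hat h\big\|_{L^2(|\xi|\ge\kappa)}\le\frac C\kappa\big(\|h\|_{H^{-s}}+\mu^2+e^{C\tau}\eps\big)+C\mu\tau^{-s}.
\end{equation}

\subsubsection{The second-order term}

We call a matrix $B=(B_{kj})$ of finite complex measures on $K$ \emph{dissipative} if
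\[
E_j:=\re B_{jj}\ge0\quad\text{for all }j,\qquad |B_{kj}|\le CE\quad\text{for some }C,\text{ where }E=\textstyle\sum_jE_j .
\]
We abbreviate $\int\nabla v\cdot dB\,\nabla u=\sum_{k,j}\int\partial_kv\,\partial_ju\,dB_{kj}$.

\begin{lemma}\label{lem:hom}
Let $a_n=a_{0,n}+if_n$ satisfy \eqref{eq:class}. Suppose that $a_{0,n}\to a_0$ uniformly, $\mu_n=\|f_n\|_2\to0$, and $\varphi_n=f_n/\mu_n\rightharpoonup0$ in $L^2$. Along a subsequence there is a dissipative $B\neq0$ with the following property. If $u_n\to u$ and $v_n\to v$ in $C^2_{\rm loc}(\Omega)$, and $w_n\in H_0^1(\Omega)$ solves $L_{a_n}w_n=-i\dv(f_n\nabla u_n)$, then
\begin{equation}\label{eq:second}
\frac i{\mu_n^2}\int f_n\nabla w_n\cdot\nabla v_n\to\int\nabla v\cdot dB\,\nabla u .
\end{equation}
\end{lemma}

\begin{proof}
Let $W_{n,j}\in H_0^1(\Omega)$ solve $L_{a_n}W_{n,j}=-i\partial_j\varphi_n$. These functions are bounded in $H^1$. The $a_n$ are bounded and converge to $a_0$ in $L^2$, so every weak limit solves $L_{a_0}W=0$ and vanishes. Hence $W_{n,j}\to0$ and $a_n\nabla W_{n,j}\rightharpoonup0$ in $L^2$. Along a subsequence we have weak limits of measures
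\[
i\varphi_n\,\partial_kW_{n,j}\,dx\to B_{kj},\qquad\varphi_n^2\,dx\to\nu,
\]
where $\nu$ is a probability measure on $K$.

The embedding $L^2(\Omega)\subset H^{-1}$ is compact. The product rule thus gives, for $\phi\in C_c^1(\Omega)$,
\begin{equation}\label{eq:loc}
L_{a_n}(\phi W_{n,j})=\dv(\phi a_n\nabla W_{n,j})+o(1)=-i\partial_j(\phi\varphi_n)+o(1)\quad\text{in }H^{-1}(\R^d).
\end{equation}
Taking $\phi=\chi\partial_ju$ shows that $w_n/\mu_n-\sum_j\chi\,\partial_ju\,W_{n,j}\to0$ in $H^1$. This proves \eqref{eq:second}.

Now let $\phi$ be real, and test the equation of $W_{n,j}$ with $\phi\overline{W_{n,j}}$. We get
\[
\int\phi\,a_n|\nabla W_{n,j}|^2=\overline{\int\phi\,i\varphi_n\,\partial_jW_{n,j}}+o(1).
\]
Since $\re a_n=1$, the measure $E_j$ is the vague limit of $|\nabla W_{n,j}|^2dx$ in $\Omega$. Hence $E_j\ge0$ and $|B_{kj}|\le(\nu+E_j)/2$. Finally, apply the identity $\|g\|_2^2=\|g\|_{H^{-1}}^2+\sum_j\|\partial_jg\|^2_{H^{-1}}$ to $g=\phi\varphi_n$ and use \eqref{eq:loc}. This gives $\int\phi^2d\nu\le C\int\phi^2dE$. So $\nu\le CE$, and $B$ is dissipative and non-zero.
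\end{proof}

\subsubsection{Rigidity}

\begin{lemma}\label{lem:rigid}
Let $B$ be dissipative, and let $h\in H^{-s}$ be supported in $K$ with $a_0h$ real. Suppose that
\begin{equation}\label{eq:limit}
i\jp{h,a_0\nabla u\cdot\nabla v}+\int\nabla v\cdot dB\,\nabla u=0
\end{equation}
for all $u,v\in H^1(\Omega)$ with $L_{a_0}u=L_{a_0}v=0$. Then $B=0$ and $h=0$.
\end{lemma}

The pairing is defined because such solutions lie in $H^{s+1}_{\rm loc}(\Omega)$, by interior regularity for $\Delta u=-\nabla\log a_0\cdot\nabla u$.

\begin{proof}
\emph{Step 1: regularity of $h$.} By \eqref{eq:limit}, $|\jp{h,\Phi_\xi}|\le C|\xi|^2$. So \eqref{eq:point} gives
\[
|\hat h(\xi)|\le C|\xi|+C|\xi|^{-1}\sup_{|k|\le2|\xi|}|\hat h(k)|\qquad\text{for }|\xi|\ge2\tau_0 .
\]
The function $\hat h$ grows at most polynomially. Finitely many iterations therefore show that $|\hat h(\xi)|\le C\jp\xi$. In particular $h\in H^{-d}$, because $d\ge3$.

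Let $\lambda$ be a large parameter and put $e_\xi=e^{i\xi\cdot x}$. From now on, constants do not depend on $\lambda$ or $\xi$. Define
\[
H(p)=\tfrac i2\big\langle h,L_{a_0}(e^{2\lambda x_1}p/a_0)\big\rangle,\qquad
\mathsf n=\sup_{\xi\in\R^d}\frac{|H(e_\xi)|}{\jp\xi^3},\qquad\mathsf m=\int e^{2\lambda x_1}dE .
\]
As $s-5\ge d$, the functional $H$ is continuous on $H^{s-3}(\Omega)$, and it is supported in $K$. The function $L_{a_0}(e^{2\lambda x_1}e_\xi/a_0)$ is $e_\xi$ times a quadratic polynomial in $\xi$ with coefficients in $H^{s-2}(\Omega)$. The bound on $\hat h$ therefore gives $\mathsf n<\infty$. Since $s-3>3+d/2$, Fourier inversion gives
\begin{equation}\label{eq:inv}
H(p)=(2\pi)^{-d}\int\widehat{\chi p}(\xi)H(e_\xi)\,d\xi,\qquad|H(e_\xi p)|\le C\,\mathsf n\jp\xi^3\|p\|_{H^{s-3}(\Omega)} .
\end{equation}

\emph{Step 2: choice of phases.} Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis, and fix $z=\mathbf e_1\pm i\mathbf e_j$ with $j\ge2$. We claim that for every $\xi\in\R^d$ there are null vectors $\zeta,\zeta'$ with
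\[
\zeta+\zeta'=\eta:=2\lambda\mathbf e_1+i\xi,\qquad|\zeta|,|\zeta'|\ge\lambda,\qquad|\zeta-\lambda z|+|\zeta'-\lambda\bar z|\le C|\xi| .
\]
The tangent spaces of the null cone at $z$ and $\bar z$ span $\C^d$. The implicit function theorem and scaling thus prove the claim for $|\xi|\le c\lambda$.

For $|\xi|>c\lambda$ take $\zeta,\zeta'=\eta/2\pm w$, where $w\cdot\eta=0$ and $w\cdot w=-\eta\cdot\eta/4$. One solution is a multiple of a real unit vector orthogonal to $\re\eta$ and $\im\eta$, and it has $|w|\le|\eta|/2$. Every component of the solution set is a complex variety of dimension at least $d-2\ge1$, and so is unbounded. Hence there is a solution with $|w|=2|\eta|$, and it has the required properties.

\emph{Step 3: asymptotics of $H$.} We have $L_{a_0}(u_\zeta u_{\zeta'})=2a_0\nabla u_\zeta\cdot\nabla u_{\zeta'}$. By Lemma \ref{lem:cgo},
\[
u_\zeta u_{\zeta'}=e^{2\lambda x_1}e_\xi(1+b_\xi)/a_0,\qquad\|b_\xi\|_{H^{s-2}(\Omega)}\le C/\lambda .
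\]
Also $\zeta+\rho_\zeta=\lambda z+O(\jp\xi)$ and $\zeta'+\rho_{\zeta'}=\lambda\bar z+O(\jp\xi)$, uniformly on $K$. So \eqref{eq:limit} and $|B_{kj}|\le CE$ give
\[
H\big(e_\xi(1+b_\xi)\big)=-\lambda^2\int\frac{e_\xi}{a_0}\,e^{2\lambda x_1}\,\bar z\cdot dB\,z+O(\lambda\jp\xi^2\mathsf m).
\]
By \eqref{eq:inv}, it follows that $\mathsf n\le C\lambda^2\mathsf m+C\mathsf n/\lambda$. Hence $\mathsf n\le C\lambda^2\mathsf m$ for large $\lambda$, and then $H(e_\xi b_\xi)=O(\lambda\jp\xi^3\mathsf m)$. Integrating in $\xi$ as in \eqref{eq:inv}, we find
\begin{equation}\label{eq:H}
H(p)=-\lambda^2\int\frac p{a_0}\,e^{2\lambda x_1}\,\bar z\cdot dB\,z+O\big(\lambda\,\mathsf m\,\|p\|_{H^{s-3}(\Omega)}\big).
\end{equation}

\emph{Step 4: a test function on which $H$ is imaginary.} Put $\alpha=\nabla\log a_0$. Then
\[
a_0^{-1}L_{a_0,2\lambda\mathbf e_1}U=4\lambda^2U+2\lambda(2\partial_1U+\alpha_1U)+\Delta U+\alpha\cdot\nabla U .
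\]
For $U=1-\alpha_1/(2\lambda)$, the right side equals $4\lambda^2$ up to a remainder that is supported in $K$ and bounded in $H^{s-3}$. We remove the remainder with Lemma \ref{lem:cgo}(i). This produces $U_\lambda$ with
\[
\|U_\lambda-1\|_{H^{s-3}(\Omega)}\le C/\lambda,\qquad L_{a_0}(e^{2\lambda x_1}U_\lambda)=4\lambda^2a_0e^{2\lambda x_1}.
\]
Thus $H(a_0U_\lambda)=2i\lambda^2\jp{a_0h,e^{2\lambda x_1}}$, which is purely imaginary because $a_0h$ is real. The real part of \eqref{eq:H} now gives
\[
\Big|\re\int e^{2\lambda x_1}\,\bar z\cdot dB\,z\Big|\le C\mathsf m/\lambda .
\]
The sum of $\re(\bar z\cdot Bz)$ over all $2(d-1)$ choices of $z$ is $2\sum_{j\ge2}(E_1+E_j)\ge2E$. Hence $\mathsf m\le C\mathsf m/\lambda$, and $\mathsf m=0$ for large $\lambda$. So $B=0$.

It follows that $\mathsf n=0$ and $H=0$. By the definition of $H$, $\jp{h,L_{a_0}\phi}=0$ for all $\phi\in H^{s-3}(\Omega)$. Every function in $C_c^\infty(\Omega)$ is of the form $L_{a_0}\phi$, by Lemma \ref{lem:cgo}(i). So $h=0$.
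\end{proof}

\subsubsection{Conclusion}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Suppose that the claim fails. Then there are $a_{0,n}$ and $f_n$ satisfying \eqref{eq:class} with $0<\mu_n\le1/n$ and $\eps_n<\exp(-n\mu_n^{-1/s})$. We may assume that $a_{0,n}\rightharpoonup a_0$ in $H^s(\Omega')$, where $a_0$ is again admissible. Put
\[
\tau_n=\min\{\sqrt n\,\mu_n^{-1/s},\,c_0\mu_n^{-1/d}\},\qquad h_n=f_n/a_{0,n},\qquad N_n=\mu_n^2+\|h_n\|_{H^{-s}} .
\]
Since $s>d$, both $\mu_n\tau_n^{-s}$ and $e^{C\tau_n}\eps_n$ are $o(\mu_n^2)$.

The distributions $h_n/N_n$ are supported in $K$ and bounded in $H^{-s}$. So along a subsequence their Fourier transforms converge locally uniformly. By \eqref{eq:weak}, the frequencies $|\xi|\ge\kappa$ contribute at most $C/\kappa+o(1)$ to their norms. Passing to a further subsequence, we obtain
\begin{equation}\label{eq:norm}
h_n/N_n\to h\ \text{ strongly in }H^{-s},\qquad\mu_n^2/N_n\to t,\qquad t+\|h\|_{H^{-s}}=1 .
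\end{equation}
The distribution $a_0h$ is real, as the limit of $f_n/N_n$.

Let $u,v\in H^1(\Omega)$ solve $L_{a_0}u=L_{a_0}v=0$. Let $u_n,v_n$ be the solutions for $a_{0,n}$ with the same boundary values. They converge to $u,v$ in $H^1$ and are bounded in $H^{s+1}_{\rm loc}$. Hence they converge in $C^2_{\rm loc}$, and $a_{0,n}\nabla u_n\cdot\nabla v_n\rightharpoonup a_0\nabla u\cdot\nabla v$ in $H^s_{\rm loc}$. With $w_n$ as in Lemma \ref{lem:hom} we have $L_{a_n}(u_n+w_n)=0$. So \eqref{eq:ales} gives
\[
i\jp{h_n,a_{0,n}\nabla u_n\cdot\nabla v_n}+i\int f_n\nabla w_n\cdot\nabla v_n=O(\eps_n)=o(N_n).
\]
The second term is $O(\mu_n^2)$. We divide by $N_n$ and pass to the limit.

If $t=0$, we obtain \eqref{eq:limit} with $B=0$. Lemma \ref{lem:rigid} gives $h=0$, contradicting \eqref{eq:norm}.

If $t>0$, then $\|f_n\|_{H^{-s}}=O(\mu_n^2)$, so $f_n/\mu_n\rightharpoonup0$ in $L^2$. Lemma \ref{lem:hom} yields \eqref{eq:limit} with the non-zero dissipative matrix $tB$. This contradicts Lemma \ref{lem:rigid}.
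\end{proof}

\subsection{Proof of Theorem \ref{thm:band}}

Let $\Gamma$ be the orthogonal projection of $L^2(\Omega)^d$ onto $\nabla H_0^1(\Omega)$. Let $\Pi$ be its counterpart on $\R^d$, the Fourier multiplier $\xi\xi^T/|\xi|^2$. For harmonic $u,v$ and $\|p\|_\infty<1$, \eqref{eq:ales} gives
\begin{equation}\label{eq:born}
\jp{(\Lambda[1+p]-\Lambda[1])u,v}=\sum_{n\ge0}(-1)^n\int\nabla v\cdot p\,(\Gamma p)^n\nabla u .
\end{equation}
The operator-valued function $D(z)=\Lambda[1+z\gamma]-\Lambda[1+z\gamma_0]$ is holomorphic on the rectangle $|\re z|<1/(2M)$, $|\im z|<2/\omega_1$. It is bounded there uniformly in $\gamma,\gamma_0$, and
\[
i\omega D(-i/\omega)=F_\omega(\gamma)-F_\omega(\gamma_0).
\]
On the segment $\{-i/\omega:\omega\in I\}$, the function $\|D\|$ is Lipschitz with $L^2$ norm at most $C\eps$. So it is at most $C\eps^{1/2}$ there. The two-constants theorem and Cauchy's estimates give $\|D'(0)\|+\|D''(0)\|\le C\delta$, where $\delta=\eps^\vartheta$ for some fixed $\vartheta>0$.

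Put $f=\gamma-\gamma_0$. By \eqref{eq:born} and the symmetry of $\Gamma$, these bounds give
\begin{equation}\label{eq:two}
\Big|\int f\nabla u\cdot\nabla v\Big|\le C\delta\|\nabla u\|_2\|\nabla v\|_2,\qquad
\Big|\int_\Omega(\gamma+\gamma_0)\,\mathbf e_j\cdot\Gamma(f\mathbf e_j)\Big|\le C\delta .
\end{equation}
The first holds for all harmonic $u,v$, and the second comes from $u=v=x_j$. Choosing $u,v=e^{\zeta_\pm\cdot x}$ with $\zeta_\pm=\frac12(\pm\xi^\perp-i\xi)$ shows that $|\hat f(\xi)|\le C\delta e^{C|\xi|}$ for all $\xi$. Hence $\|P_rf\|_2\le C\delta^{1/2}$ for $r\le c\log(1/\eps)$.

Next write $\Gamma(f\mathbf e_j)=\nabla w_j$ with $w_j\in H^1_0(\Omega)$, extended by zero. For $\phi\in C_c^\infty(\R^d)$ let $v$ be the harmonic extension of $\phi|_{\partial\Omega}$ to $\Omega$. Then
\[
\Big|\int(f\mathbf e_j-\nabla w_j)\cdot\nabla\phi\Big|=\Big|\int f\,\partial_jv\Big|\le C\delta\|\nabla\phi\|_2 .
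\]
So $\|\Pi(f\mathbf e_j)-\nabla w_j\|_2\le C\delta$. Since $\sum_j\mathbf e_j\cdot\Pi(f\mathbf e_j)=f$, summing the second bound in \eqref{eq:two} gives $|\int_\Omega(\gamma^2-\gamma_0^2)|\le C\delta$. Together with $|\hat f(0)|\le C\delta$, this yields
\[
\big|\,\|\gamma-1\|_2^2-\|\gamma_0-1\|_2^2\,\big|\le C\delta .
\]
Subtracting the low-frequency parts, we get $|T_r(\gamma)^2-T_r(\gamma_0)^2|\le C\delta^{1/2}$. This proves \eqref{eq:tail} with $\theta=\vartheta/4$. The remaining claims follow from $\|f\|_2\le\|P_rf\|_2+T_r(\gamma)+T_r(\gamma_0)$. \qed

\subsection{Proofs of the statistical results}\label{sec:stat}

\begin{proof}[Proof of \eqref{eq:cover}]
For $X\in L^2(K)^d$ put $\mathcal TX=(\gamma-1)(X+\nabla w)$, where $w\in H_0^1(\Omega)$ solves $L_{\gamma+i\omega}w=-\dv((\gamma-1)X)$. The operator $\mathcal T$ and each of its derivatives in $\omega$ are bounded uniformly over $\G$ and the frequencies of the design. By \eqref{eq:ales},
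\[
\jp{F_\omega(\gamma)u,v}=\int_K\nabla v\cdot\mathcal T\nabla u\qquad\text{for harmonic }u,v .
\]
The Poisson kernel is smooth on $\Omega\times\partial\Omega$. So $F(\G)$ is a bounded set of $C^m$ kernels for every $m$.

There are therefore subspaces of $\Y$ of dimension at most $N$ that approximate $F(\G)$ within $CN^{-2}$. Let $\hat F$ be the projection of $Y_\sigma$ onto such a subspace, with $N=\lceil\sigma^{-1/2}\rceil$. For $\sigma\le1$ its mean squared error is at most $CN^{-4}+2N\sigma^2\le C\sigma^{3/2}$. Markov's inequality gives \eqref{eq:cover}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper} and Corollary \ref{cor:conf}]
The data of any two elements of $\mathcal C_\sigma$ differ by at most $\eps=2\sigma^{1/2}$. Choose the constants in Theorem \ref{thm:upper} so that the separation exceeds the bounds of Theorems \ref{thm:single} and \ref{thm:band} for this $\eps$. Then $\mathcal C_\sigma$ cannot contain both $\gamma_0$ and an element of the alternative. By \eqref{eq:cover}, both error probabilities of our test are at most $C\sigma^{1/2}$.

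For Corollary \ref{cor:conf}(a), use the true $\gamma$ as the reference. Theorem \ref{thm:single} with smoothness $d+5$ and no cap shows that $\diam\mathcal C_\sigma\to0$ uniformly. For small $\sigma$ the cap belonging to $(s,R)$ is then satisfied, and a second application gives the claim. Part (b) follows from Theorem \ref{thm:band} and
\[
\big|\,\|\gamma^*-\gamma\|_2-T_r(\gamma)\big|\le\|P_r(\tilde\gamma-\gamma)\|_2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $\beta\in(s/s',1)$. Take real cutoffs $\chi_0\ne0$ and $\chi_1$, compactly supported in the interior of $K$, with $\chi_1=1$ on the support of $\chi_0$. Choose them in a Gevrey class of order less than $1/\beta$. Their Fourier transforms, and those of their products with analytic functions, are then $O(e^{-2|\xi|^\beta})$. Let
\[
\gamma_\pm=1\pm cN^{-s}\chi_0\cos(Nx_1),\qquad N=(2\ell_\sigma)^{1/\beta}.
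\]
For small $c$ and $\sigma$ we have $\gamma_\pm\in\G^s(R)$, and $\|\gamma_+-\gamma_-\|_2$ is of order $\ell_\sigma^{-s/\beta}$.

Write $\gamma_\pm+i\omega=(1+i\omega)(1\pm p)$. In the difference of the two series \eqref{eq:born}, only terms with an odd number of factors $p$ remain. We may replace $\Gamma,\nabla u,\nabla v$ there by $\chi_1\Gamma\chi_1,\chi_1\nabla u,\chi_1\nabla v$. For $m\in\mathbb Z$ let $X_m$ be the space with norm $\|e^{|\xi-mN\mathbf e_1|^\beta}\hat g\|_2$. Since $|\cdot|^\beta$ is subadditive, the following bounds hold uniformly in $m$ and $N$.
\begin{itemize}
\item Multiplication by $\chi_0e^{\pm iNx_1}$ is bounded from $X_m$ to $X_{m\pm1}$.
\item The operator $\chi_1\Gamma\chi_1=\chi_1\Pi\chi_1+S$ is bounded on $X_m$. Indeed, $\Pi$ is a bounded multiplier. The kernel of $S$ is $\chi_1(x)\chi_1(y)$ times second derivatives of the regular part of the Green function, which is analytic on $\Omega\times\Omega$. So its Fourier transform, multiplied by $e^{|\xi|^\beta+|\xi'|^\beta}$, is square integrable. It remains to use $|\xi-mN\mathbf e_1|^\beta\le|\xi|^\beta+|\xi'|^\beta+|\xi'-mN\mathbf e_1|^\beta$.
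\item For harmonic $u$, interior estimates give $\|\chi_1\nabla u\|_{X_0}\le C\|\nabla u\|_{L^2(K)}$.
\item For $m\ne0$ we have $|\int g\cdot g'|\le e^{-N^\beta}\|g\|_{X_m}\|g'\|_{X_0}$.
\end{itemize}
Expand each cosine into two exponentials. A product with an odd number of factors maps $X_0$ into some $X_m$ with $m$ odd. The series converges geometrically for large $N$, and so
\[
|\jp{(F_\omega(\gamma_+)-F_\omega(\gamma_-))u,v}|\le Ce^{-N^\beta}\|\nabla u\|_{L^2(K)}\|\nabla v\|_{L^2(K)} .
\]
The map $u|_{\partial\Omega}\mapsto\nabla u|_K$ is Hilbert--Schmidt. Hence $\|F(\gamma_+)-F(\gamma_-)\|_\Y\le C\sigma^2$, and the total variation distance between $\Prob_{\gamma_+}$ and $\Prob_{\gamma_-}$ tends to zero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hom}]
Let $f=\gamma-1$, and let $u_j=x_j+w_j$ solve \eqref{eq:pde} with $w_j\in H_0^1(\Omega)$. Testing with $\overline{u_j}$ gives
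\[
\im\jp{F(\gamma)x_j,x_j}=\omega\|\nabla w_j\|_2^2 .
\]
We have $\partial_jf=-L_{\gamma+i\omega}w_j$. Since $f$ vanishes outside $K$, Ne\v cas' inequality gives
\[
\|f\|_2^2\le C\sum_j\|\partial_jf\|_{H^{-1}(\Omega)}^2\le C\sum_j\|\nabla w_j\|_2^2 .
\]
The Gaussian statistic $\sum_j\im\jp{Y_\sigma x_j,x_j}$ has standard deviation $C\sigma$. Its mean is $0$ under $H_0$ and at least $c\mu_\sigma^2$ under $H_1$. This proves the first claim.

For the second, let $0\ne\chi_0\in C_c^\infty$ be real and supported in $K$, and take $f=\delta\chi_0\cos(Nx_1)$ with $\delta=2\mu_\sigma/\|\chi_0\|_2$. Then $\|f\|_2\ge\mu_\sigma$ for large $N$. The linear term in \eqref{eq:born} tends to zero in $\Y$ as $N\to\infty$, by the Riemann--Lebesgue lemma. The other terms have total norm at most $C\delta^2=o(\sigma)$. So for large $N$ we have $\|F(1+f)\|_\Y=o(\sigma)$.
\end{proof}

\begin{thebibliography}{99}
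\bibitem{AN} K. Abraham and R. Nickl. On statistical Calder\'on problems. \emph{Math. Stat. Learn.} 2, 2019. arXiv:1906.03486.
\bibitem{Al} G. Alessandrini. Stable determination of conductivity by boundary measurements. \emph{Appl. Anal.} 27, 1988.
\bibitem{AC} G. Alessandrini and E. Cabib. EIT and the average conductivity. \emph{J. Inverse Ill-Posed Probl.} 16, 2008.
\bibitem{BFV} E. Beretta, E. Francini and S. Vessella. Size estimates for the EIT problem with one measurement: the complex case. \emph{Rev. Mat. Iberoam.} 30, 2014.
\bibitem{CL} T. T. Cai and M. G. Low. Adaptive confidence balls. \emph{Ann. Statist.} 34, 2006.
\bibitem{Ca} A. P. Calder\'on. On an inverse boundary value problem. In \emph{Seminar on Numerical Analysis and its Applications to Continuum Physics}, Rio de Janeiro, 1980.
\bibitem{CV} Y. Capdeboscq and M. S. Vogelius. A general representation formula for boundary voltage perturbations caused by internal conductivity inhomogeneities of low volume fraction. \emph{M2AN} 37, 2003.
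\bibitem{CM} M. Cassier and G. W. Milton. Bounds on Herglotz functions and fundamental limits of broadband passive quasistatic cloaking. \emph{J. Math. Phys.} 58, 2017.
\bibitem{Ch} E. Cherkaev. Inverse homogenization for evaluation of effective properties of a mixture. \emph{Inverse Problems} 17, 2001.
\bibitem{FKR} D. Faraco, Y. Kurylev and A. Ruiz. G-convergence, Dirichlet to Neumann maps and invisibility. \emph{J. Funct. Anal.} 267, 2014.
\bibitem{FP} D. Faraco and M. Prats. Characterization for stability in planar conductivities. \emph{J. Differential Equations} 264, 2018.
\bibitem{GP} K. Golden and G. Papanicolaou. Bounds for effective parameters of heterogeneous media by analytic continuation. \emph{Comm. Math. Phys.} 90, 1983.
\bibitem{Ha} P. H\"ahner. A periodic Faddeev-type solution operator. \emph{J. Differential Equations} 128, 1996.
\bibitem{HS} B. Harrach and J. K. Seo. Detecting inclusions in electrical impedance tomography without reference measurements. \emph{SIAM J. Appl. Math.} 69, 2009.
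\bibitem{ISS} Yu. I. Ingster, T. Sapatinas and I. A. Suslina. Minimax signal detection in ill-posed inverse problems. \emph{Ann. Statist.} 40, 2012.
\bibitem{IS} Yu. I. Ingster and I. A. Suslina. \emph{Nonparametric goodness-of-fit testing under Gaussian models}. Springer, 2003.
\bibitem{Is} M. I. Isaev. Exponential instability in the Gel'fand inverse problem on the energy intervals. arXiv:1012.2193.
\bibitem{KRS} H. Koch, A. R\"uland and M. Salo. On instability mechanisms for inverse problems. \emph{Ars Inven. Anal.}, Paper No. 7, 2021.
\bibitem{Li} K.-C. Li. Honest confidence regions for nonparametric regression. \emph{Ann. Statist.} 17, 1989.
\bibitem{LTS} T. Liimatainen, W. Trad and M. Salo. Improved stability of low Fourier modes in inverse problems for potentials. arXiv:2608.20673.
\bibitem{Ma} N. Mandache. Exponential instability in an inverse problem for the Schr\"odinger equation. \emph{Inverse Problems} 17, 2001.
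\bibitem{PWM} M. Pohlmann, F. Werner and A. Munk. Minimax detection of localized signals in statistical inverse problems. arXiv:2112.05648.
\bibitem{RV} J. Robins and A. van der Vaart. Adaptive nonparametric confidence sets. \emph{Ann. Statist.} 34, 2006.
\bibitem{SU} J. Sylvester and G. Uhlmann. A global uniqueness theorem for an inverse boundary value problem. \emph{Ann. of Math.} 125, 1987.
\bibitem{Ta} L. Tartar. H-measures, a new approach for studying homogenisation, oscillations and concentration effects in partial differential equations. \emph{Proc. Roy. Soc. Edinburgh Sect. A} 115, 1990.
\end{thebibliography}
\end{document}
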